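\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\gsh}{\bar g_{\mathfrak{sh}}}
\newcommand{\Dvex}{D_n^{convex}}
\newcommand{\Dcave}{D_n^{concave}}
\newcommand{\aein}{\text{a.e.\ in }}

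\title{Strong stationarity without constraint qualifications\\
in the optimal control of a non-smooth elliptic PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a control constrained problem governed by a semilinear elliptic
equation, in which a non-smooth function $\beta$ acts on the state and a
regularized Heaviside function acts on the control. Betz proved that local
minimizers are strongly stationary under two constraint qualifications on the
unknown minimizer and a structural hypothesis on $\beta$. We show that all three
assumptions can be dropped if the slope of $\beta$ always jumps in the same
direction, for instance if $\beta$ is convex, is concave, or has a single kink.
This is optimal: for every other admissible $\beta$ there are data for which the
unique global minimizer is not strongly stationary. For arbitrary $\beta$, we
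locate the set on which the sign conditions for the adjoint state may fail, and
we give a condition on the source term under which it is empty. The proof
applies unique continuation to the difference of two adjoint states.
\end{abstract}

\section{Introduction}
We investigate first-order conditions for the optimal control problem
\begin{equation}\tag{$P_\eps$}\label{P}
\left.
\begin{aligned}
\min_{g\in\cF}\quad&\int_E(y-y_d)^2\,dx+\alpha\int_D(1-H_\eps(g))\,dx
 +\frac12\|g-\gsh\|_{\cW}^2\\
\text{s.t.}\quad&-\Delta y+\beta(y)+\frac1\eps H_\eps(g)y=f+\eps g\ \text{ in }D,
 \qquad y=0\ \text{ on }\partial D.
\end{aligned}
\quad\right\}
\end{equation}
Here $D\subset\R^N$, $N\in\{2,3\}$, is a bounded $C^{1,1}$ domain and $E$ is a
subdomain. The function $\beta$ is non-decreasing, locally Lipschitz and
directionally differentiable, and $H_\eps$ is the regularized Heaviside function
\eqref{eq:H}. For some $s>0$, the controls belong to
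\[
\cW:=L^2(D)\cap H^s(D\setminus\bar E),\qquad
\|\cdot\|_\cW^2:=\|\cdot\|_{L^2(D)}^2+\|\cdot\|_{H^s(D\setminus\bar E)}^2,
\]
and the feasible set is $\cF:=\{g\in\cW: g\le0\ \aein E\}$. The remaining data
are $\eps>0$, $\alpha\ge0$, $f\in L^2(D)$, $y_d\in L^2(E)$ and $\gsh\in\cF$.

Betz introduced \eqref{P} in \cite{BetzApprox} to approximate a non-smooth shape
optimization problem, and studied its optimality conditions in \cite{Betz}.
Every local minimizer is \emph{B-stationary}, that is, it admits no feasible
direction of first-order descent. The question is whether it is also
\emph{strongly stationary}. This means that it solves the usual adjoint system
and that the adjoint state has the right sign wherever the state sits at a kink
of $\beta$. The main result of \cite{Betz}, Theorems 3.15 and 3.19 there, gives
a positive answer under three hypotheses:
\begin{itemize}
\item[(H1)] the kinks of $\beta$ are separated from each other, $\beta$ is convex
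or concave near each of them, and it is $C^1$ away from them
\cite[Assump.\,3.3]{Betz};
\item[(H2)] the factor $w=\eps-\frac1\eps H_\eps'(\bar g)\bar y$, which multiplies
the control in the linearized equation, has a square integrable reciprocal
\cite[Assump.\,3.13]{Betz};
\item[(H3)] up to null sets, the state avoids the concave kinks on the closure
$\overline\cA$ of the active set, and it avoids the convex kinks on
$\overline\cA\setminus\cA$ \cite[Assump.\,3.18]{Betz}.
\end{itemize}
The last two are constraint qualifications (CQs), as they involve the unknown
minimizer $\bar g$ and its state $\bar y$.

We determine exactly for which $\beta$ no such hypothesis is needed. Call $z$ a
\emph{convex kink} if $\beta'_+(z)>\beta'_-(z)$, and a \emph{concave kink} if
$\beta'_+(z)<\beta'_-(z)$. Theorem \ref{thm:class} below says the following.
\begin{quote}
\emph{Strong stationarity is a necessary optimality condition for all data
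$f,y_d,\gsh$ if and only if $\beta$ has no convex kink or no concave kink. In
that case it is equivalent to B-stationarity.}
\end{quote}
The positive part covers every convex or concave $\beta$ and every $\beta$ with a
single kink. The kinks may even be dense.

The stationarity concepts used here come from finite dimensional complementarity
problems \cite{SS}. In the absence of control constraints, strong stationarity
is known for the obstacle problem \cite{MP} and for non-smooth semilinear
equations \cite{CCMW,MS}. For the control constrained obstacle problem,
Wachsmuth \cite{W} proved it under a regularity assumption and a condition on
the control bounds, and he gave counterexamples. For non-smooth semilinear
equations with control constraints, the results of \cite{BetzMCRF,NS} require
that the closure of the active set meets the set where the state is at a kink in
a null set. In \cite{NS} this is assumed although there is only one kink. For a
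bilevel problem, \cite{CDJ} recently replaced a CQ of null set type by an
observability condition at the solution. Our argument is related in spirit, but
the uniqueness property that we need is proved rather than assumed.

Two of our tools have precedents. Harder \cite{Harder} used the
Poincar\'e--Miranda theorem to obtain multipliers on prescribed branches for
finite dimensional complementarity problems; see \cite{HW} for a different
construction in Lebesgue spaces. The auxiliary Lemma \ref{lem:tool} is a
statement of the same kind. Nhu and Son \cite[Proof of Thm.\,2.5]{NS} derive a
sign condition by comparing two adjoint states on a set where their CQ forces
them to agree. Our main point is that this agreement \emph{propagates}, by unique
continuation, into the region where the control is constrained or has no effect.

The paper is organized as follows. Section \ref{sec:pre} collects the assumptions
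and some known facts. In section \ref{sec:oc} we construct multipliers from
B-stationarity and prove the sign conditions for arbitrary $\beta$ outside an
explicit exceptional set (Theorem \ref{thm:main}). This contains the main result
of \cite{Betz} and yields strong stationarity without CQs (Theorem
\ref{thm:strong}). Section \ref{sec:data} gives a condition on $f$ that excludes
the exceptional set. Section \ref{sec:sharp} contains two counterexamples. They
complete the classification, and they show that neither (H2) nor (H3) can simply
be deleted if both kinds of kinks are present.

\subsection*{Notation}
We write $\mu$ for the Lebesgue measure, $\chi_A$ for the characteristic function
of $A$, and $(\cdot,\cdot)$ for the scalar product of $L^2(D)$. Moreover,
$v^\pm:=\max\{\pm v,0\}$. The space $Y:=H_0^1(D)\cap H^2(D)$ is compactly
embedded in $C(\bar D)$, and its elements are identified with their continuous
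representatives. Components are connected components, and $C$ is a generic
constant.

\section{Standing assumptions and preliminary results}\label{sec:pre}
We work under the standing assumptions of \cite[Sec.\,2]{Betz}, and under no
others.

\begin{assumption}\label{assu}
The function $\beta:\R\to\R$ is non-decreasing and locally Lipschitz, and its
one-sided derivatives $\beta'_\pm(z)$ exist at every $z\in\R$. The set $E$ is a
domain (nonempty, open and connected) with $\bar E\subset D$ and
$\mu(\partial E)=0$.
\end{assumption}

The regularized Heaviside function is
\begin{equation}\label{eq:H}
H_\eps(v):=0\ \text{ if }v\le0,\qquad
H_\eps(v):=\frac{v^2(3\eps-2v)}{\eps^3}\ \text{ if }0<v<\eps,\qquad
H_\eps(v):=1\ \text{ if }v\ge\eps.
\end{equation}
Its derivative $H_\eps'(v)=6\eps^{-3}(v(\eps-v))^+$ is Lipschitz and takes values
in $[0,3/(2\eps)]$.

\begin{lemma}[{\cite[Lem.\,2.5, Lem.\,3.8]{Betz}}]\label{lem:S}
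The state equation defines a solution map $S:L^2(D)\to Y$ that is Lipschitz on
bounded sets. As a map into $H_0^1(D)$ it is directionally differentiable, and
$S'(g;\cdot):L^2(D)\to H_0^1(D)$ is Lipschitz. With $y=S(g)$, the function
$u=S'(g;h)$ is the unique solution in $Y$ of
\begin{equation}\label{eq:lin}
-\Delta u+\beta'(y;u)+\tfrac1\eps H_\eps(g)u
=\big[\eps-\tfrac1\eps H_\eps'(g)y\big]h .
\end{equation}
\end{lemma}
The proof of \cite[Lem.\,3.8]{Betz} uses only Assumption \ref{assu}, and not (H1).
We also need three standard facts.
\begin{itemize}
\item[(S1)] If $v\in H^2(D)$ and $z\in\R$, then $\nabla v=0$ and $\Delta v=0$
a.e.\ in $\{v=z\}$. This is \cite[Lem.\,7.7]{GT}, applied twice.
\item[(S2)] If $V\subset D$ is any open set and $v\in H^1(D)\cap C(\bar D)$
vanishes on $\partial V$, then $\chi_Vv\in H_0^1(D)$ and
$\nabla(\chi_Vv)=\chi_V\nabla v$. See \cite[Thm.\,9.17]{Brezis} and the remark
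following it.
\item[(S3)] If $\Omega$ is a bounded $C^{1,1}$ domain, $v\in H_0^1(\Omega)$ and
$\Delta v\in L^\infty(\Omega)$, then $v\in H^2(\Omega)\cap C^1(\bar\Omega)$ and
$\|v\|_{C^1(\bar\Omega)}\le C(\Omega)\|\Delta v\|_{L^\infty(\Omega)}$
\cite[Thm.\,9.15, Lem.\,9.17]{GT}.
\end{itemize}
Finally, we use unique continuation from sets of positive measure \cite{dFG,JK}
in the following form. The set $K$ in it may have positive measure.

\begin{lemma}[Unique continuation]\label{lem:ucp}
Let $V\subset D$ be open and connected, and let $K\subset(\R\setminus\Q)^N$ be
compact. Suppose that $v\in H^2(D)$ satisfies $|\Delta v|\le C|v|$ a.e.\ in
$V\setminus K$ and vanishes on a subset of $V\setminus K$ of positive measure.
Then $v=0$ in all of $V$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{sec:app}.
\end{proof}

\section{Optimality conditions for \texorpdfstring{\eqref{P}}{the control problem}}
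\label{sec:oc}
Given $\bar g\in\cF$ with state $\bar y=S(\bar g)$, we abbreviate
\begin{equation}\label{eq:abbr}
\begin{gathered}
c:=\tfrac1\eps H_\eps(\bar g),\qquad
w:=\eps-\tfrac1\eps H_\eps'(\bar g)\bar y,\qquad q:=2\chi_E(\bar y-y_d),\\
b_\pm:=\beta'_\pm(\bar y),\qquad \kappa:=b_+-b_-.
\end{gathered}
\end{equation}
The functions $b_\pm$ are measurable, being pointwise limits of continuous
difference quotients, and $0\le b_\pm\le L$ for some constant $L$. Also,
$0\le c\le1/\eps$ and $w\in L^\infty(D)$. We put
\begin{gather*}
\Dvex:=\{\kappa>0\},\qquad\Dcave:=\{\kappa<0\},\\
\Xi:=\{\zeta\in L^2(D):\min\{b_-,b_+\}\le\zeta\le\max\{b_-,b_+\}\ \aein D\}.
\end{gather*}
Under (H1), the first two sets are those of \cite[Def.\,3.10]{Betz}, by
\cite[Lem.\,3.11]{Betz}.

\begin{definition}
A \emph{multiplier pair} for $\bar g\in\cF$ is a pair $(p,\zeta)\in Y\times\Xi$
with
\begin{subequations}\label{eq:sys}
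\begin{gather}
-\Delta p+(c+\zeta)p=q\quad\aein D,\label{eq:adj}\\
(wp-\alpha H_\eps'(\bar g),g-\bar g)+(\bar g-\gsh,g-\bar g)_\cW\ge0
\quad\forall\,g\in\cF.\label{eq:grad}
\end{gather}
\end{subequations}
The control $\bar g$ is \emph{strongly stationary} if it has a multiplier pair
with $\kappa p\le0$ a.e.\ in $D$, that is,
\begin{equation}\label{eq:sign}
p\le0\ \ \aein\Dvex,\qquad p\ge0\ \ \aein\Dcave.
\end{equation}
\end{definition}

There are two obstructions to varying the right-hand side of \eqref{eq:lin}
freely: the constraint may be active, or $w$ may vanish. Accordingly, we set
\[
\cA:=\{x\in E:\bar g(x)=0\},\qquad \cZ:=\{x\in D:w(x)=0\},\qquad
\cI:=D\setminus(\cA\cup\cZ).
\]
Since $H_\eps'(\bar g)=0$ a.e.\ in $E$ and $0\le H_\eps'\le3/(2\eps)$, we have
\begin{equation}\label{eq:Z}
w=\eps\ \ \aein E,\qquad \cZ\subset\{\bar y\ge2\eps^3/3\}.
\end{equation}

\begin{lemma}\label{lem:basic}
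Let $(p,\zeta)$ and $(\tilde p,\tilde\zeta)$ be multiplier pairs for
$\bar g\in\cF$. Then:
\begin{itemize}
\item[(i)] $\eps p\le\gsh\le0$ a.e.\ in $\cA$;
\item[(ii)] $p=\tilde p$ a.e.\ in $\cI$;
\item[(iii)] every component of $\{p>0\}$ and every component of $\{p<0\}$ meets
$E$.
\end{itemize}
\end{lemma}
\begin{proof}
As in \cite{Betz}, we insert $g=\chi_Ev+\chi_{D\setminus E}\bar g$ with
$v\in L^2(E)$, $v\le0$, into \eqref{eq:grad}. This gives
$\int_E(\eps p+\bar g-\gsh)(v-\bar g)\,dx\ge0$ for all such $v$, which means
\[
\bar g=\min\{0,\gsh-\eps p\}\quad\aein E.
\]
Hence (i) holds, and $\eps p=\gsh-\bar g=\eps\tilde p$ a.e.\ in $E\setminus\cA$.
Next we insert $g=\bar g\pm\phi$ with $\phi\in C_c^\infty(D\setminus\bar E)$ for
both pairs and subtract. We find $w(p-\tilde p)=0$ a.e.\ in $D\setminus\bar E$.
As $\mu(\partial E)=0$, (ii) follows.

Let $V$ be a component as in (iii). Then $p=0$ on $\partial V$, so by (S2) we may
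test \eqref{eq:adj} with $\chi_Vp$. If $V\cap E=\emptyset$, then $q=0$ in $V$ and
we obtain $\|\nabla(\chi_Vp)\|^2_{L^2(D)}\le0$. Thus $\chi_Vp=0$, a
contradiction.
\end{proof}

\subsection{B-stationarity}
Let $j:\cW\to\R$ be the reduced objective of \eqref{P}. By Lemma \ref{lem:S},
\[
j'(\bar g;h)=(q,S'(\bar g;h))-\alpha(H_\eps'(\bar g),h)+(\bar g-\gsh,h)_\cW
\quad\forall\,h\in\cW.
\]
A control $\bar g\in\cF$ is \emph{B-stationary} if $j'(\bar g;g-\bar g)\ge0$ for
all $g\in\cF$. Since $\cF$ is convex, this holds at every local minimizer,
whether locality refers to the norm of $L^2(D)$, as in \cite{Betz}, or to that of
$\cW$.

For $\zeta\in\Xi$, let $p_\zeta\in Y$ be the solution of \eqref{eq:adj}, and
define $G_\zeta\in\cW$ by
\[
(G_\zeta,h)_\cW=(wp_\zeta-\alpha H_\eps'(\bar g),h)+(\bar g-\gsh,h)_\cW
\quad\forall\,h\in\cW.
\]
If we test \eqref{eq:adj} with $u=S'(\bar g;h)$ and \eqref{eq:lin} with
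$p_\zeta$, we get the identity on which the analysis in \cite{Betz} also rests:
\begin{equation}\label{eq:id}
j'(\bar g;h)=(G_\zeta,h)_\cW-\int_Dp_\zeta\,[\beta'(\bar y;u)-\zeta u]\,dx.
\end{equation}
Writing $\zeta=b_-+\lambda\kappa$ with $0\le\lambda\le1$, we have
\begin{equation}\label{eq:defect}
p_\zeta\,[\beta'(\bar y;u)-\zeta u]
=\kappa p_\zeta\,[(1-\lambda)u^++\lambda u^-].
\end{equation}
So the integrand in \eqref{eq:id} is nonnegative where $\kappa p_\zeta\ge0$ and
nonpositive where $\kappa p_\zeta\le0$.

The next lemma replaces the smoothing procedure of \cite[Lem.\,3.5]{Betz}. It
also lets us prescribe $\zeta$ on the set where the adjoint state has the wrong
sign.

\begin{lemma}\label{lem:tool}
Let $\bar g\in\cF$ be B-stationary and let $\xi\in\Xi$. Then there is a
multiplier pair $(p,\zeta)$ with $\zeta=\xi$ a.e.\ in $\{\kappa p>0\}$.
\end{lemma}
\begin{proof}
(I) We equip the nonempty convex set $\Xi$ with the weak topology of $L^2(D)$,
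which makes it compact and metrizable. Let $\Pi$ be the projection of $\cW$ onto
the closed convex set $\cF$, and put
\[
h_\zeta:=\Pi(\bar g-G_\zeta)-\bar g,\qquad u_\zeta:=S'(\bar g;h_\zeta).
\]
The projection is characterized by
\begin{equation}\label{eq:proj}
(G_\zeta+h_\zeta,\,g-\bar g-h_\zeta)_\cW\ge0\quad\forall\,g\in\cF.
\end{equation}
Let $\zeta_n\rightharpoonup\zeta$ in $\Xi$. Since $0\le c+\zeta_n\le L+1/\eps$,
the sequence $p_{\zeta_n}$ is bounded in $Y$. Each weakly convergent subsequence
converges uniformly, so its limit solves \eqref{eq:adj} and equals $p_\zeta$.
Therefore
\begin{equation}\label{eq:conv}
p_{\zeta_n}\to p_\zeta\ \text{ in }C(\bar D),\qquad
h_{\zeta_n}\to h_\zeta\ \text{ in }\cW,\qquad
u_{\zeta_n}\to u_\zeta\ \text{ in }L^2(D).
\end{equation}

(II) For $\zeta\in\Xi$, let $T(\zeta)$ be the set of all $\eta\in\Xi$ with
\begin{equation}\label{eq:T}
(\kappa p_\zeta)^+(\eta-\xi)=0,\qquad
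(\kappa p_\zeta)^-\,[\beta'(\bar y;u_\zeta)-\eta u_\zeta]=0\qquad\aein D.
\end{equation}
This set is convex. It contains the function that equals $\xi$ in
$\{\kappa p_\zeta\ge0\}$, equals $b_+$ in $\{\kappa p_\zeta<0,\,u_\zeta\ge0\}$,
and equals $b_-$ elsewhere. The graph of $T$ is closed. Indeed, let
$\zeta_n\rightharpoonup\zeta$ and $T(\zeta_n)\ni\eta_n\rightharpoonup\eta$. By
\eqref{eq:conv}, $(\kappa p_{\zeta_n})^\pm\to(\kappa p_\zeta)^\pm$ in
$L^\infty(D)$ and $\beta'(\bar y;u_{\zeta_n})\to\beta'(\bar y;u_\zeta)$ in
$L^2(D)$. Since $0\le\eta_n\le L$, also
$\eta_nu_{\zeta_n}\rightharpoonup\eta u_\zeta$ in $L^2(D)$. So both identities in
\eqref{eq:T} pass to the limit.

By the Fan--Glicksberg theorem \cite{Fan,Glicksberg}, a set-valued self-map of a
nonempty compact convex subset of a locally convex Hausdorff space has a fixed
point if its graph is closed and its values are nonempty and convex. Hence there
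is $\zeta\in T(\zeta)$.

(III) For this $\zeta$ we use \eqref{eq:id} with $h=h_\zeta$. The integrand
vanishes in $\{\kappa p_\zeta<0\}$ by \eqref{eq:T}, and it is nonnegative
elsewhere by \eqref{eq:defect}. Since $\bar g+h_\zeta\in\cF$, B-stationarity and
\eqref{eq:proj} with $g=\bar g$ yield
\[
0\le j'(\bar g;h_\zeta)\le(G_\zeta,h_\zeta)_\cW\le-\|h_\zeta\|_\cW^2.
\]
Thus $h_\zeta=0$, and \eqref{eq:proj} becomes \eqref{eq:grad} for $p=p_\zeta$. The
first identity in \eqref{eq:T} gives $\zeta=\xi$ a.e.\ in $\{\kappa p>0\}$.
\end{proof}

\subsection{Strong stationarity}
In \cite{Betz}, the sign conditions are lost on the closure of the active set.
Here only an interior will matter, and only some of its components.

\begin{definition}\label{def:O}
Let $\cO$ be the union of all open sets $V\subset D$ with $\mu(V\cap\cI)=0$, i.e.,
the essential interior of $\cA\cup\cZ$. A component $U$ of $\cO$ is \emph{mixed}
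if
\[
\mu(U\cap\Dvex)>0\quad\text{and}\quad\mu(U\cap\Dcave)>0.
\]
The union of the mixed components is denoted by $\cM$.
\end{definition}

These sets do not depend on the representative of $\bar g$. Countably many of the
sets $V$ cover $\cO$, so $\mu(\cO\cap\cI)=0$. By \eqref{eq:Z}, the part of $\cO$
outside the compact set $\bar E\cup\{\bar y\ge2\eps^3/3\}\subset D$ is an open
null set, hence empty. Together with Lemma \ref{lem:basic}(i) and
$\mu(\cZ\cap E)=0$, this shows that
\begin{equation}\label{eq:O}
\overline\cO\subset D,\qquad\text{and}\qquad
p\le0\ \text{ in }\cO\cap E\ \text{ for every multiplier pair }(p,\zeta).
\end{equation}
The inequality holds everywhere in $\cO\cap E$, because this set is open and $p$
is continuous.

\begin{theorem}\label{thm:main}
Let $\bar g\in\cF$ be B-stationary, for instance a local minimizer of \eqref{P}.
Then $\bar g$ has a multiplier pair, and every multiplier pair $(p,\zeta)$
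satisfies
\begin{equation}\label{eq:main}
p\le0\ \ \aein\cA\cup(\Dvex\setminus\cM),\qquad
p\ge0\ \ \aein\Dcave\setminus\cM.
\end{equation}
\end{theorem}

\begin{remark}
Under (H2) we have $\mu(\cZ)=0$, so that $\cM\subset\cA$ up to a null set. Thus
Theorem \ref{thm:main} contains \cite[Thm.\,3.15]{Betz}. If (H3) holds as well,
then $\cM=\emptyset$, and Theorem \ref{thm:strong} below gives the equivalence in
\cite[Thm.\,3.19]{Betz}.
\end{remark}

The main step of the proof is the following proposition. Its second part says
that the wrong sign $\kappa p>0$ can survive only if the strictly right sign
$\kappa p<0$ cuts it off from the region where the control acts freely.

\begin{proposition}\label{prop:key}
Let $\bar g\in\cF$ be B-stationary and let $(p,\zeta)$ be a multiplier pair.
\begin{itemize}
\item[(i)] It holds $\kappa p\le0$ a.e.\ in $D\setminus\cO$.
\item[(ii)] Let $U$ be a component of $\cO$, and let $V\subset D$ be open and
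connected with $\mu(V\setminus U)>0$. If $\kappa p\ge0$ a.e.\ in $V\cap U$, then
$\kappa p=0$ a.e.\ in $V\cap U$.
\end{itemize}
\end{proposition}
\begin{proof}
(I) Let $X:=D\setminus\cO$ in case (i) and $X:=V\cap U$ in case (ii). Assume that
$X\cap\{\kappa p>0\}$ has positive measure. The set $(\R\setminus\Q)^N$ has full
measure, so by inner regularity there is a compact set
\[
K\subset X\cap\{\kappa p>0\}\cap(\R\setminus\Q)^N\quad\text{with}\quad\mu(K)>0.
\]
Define $\xi\in\Xi$ by $\xi:=\zeta$ in $D\setminus K$, $\xi:=b_+$ in
$K\cap\{\zeta\ne b_+\}$, and $\xi:=b_-$ in $K\cap\{\zeta=b_+\}$. As $b_+\ne b_-$
in $K$, we have $\xi\ne\zeta$ in $K$. Let $(\tilde p,\tilde\zeta)$ be a multiplier
pair provided by Lemma \ref{lem:tool} for this $\xi$. The difference
$d:=\tilde p-p$ solves
\begin{equation}\label{eq:d}
\Delta d=cd+\tilde\zeta\tilde p-\zeta p\quad\aein D.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
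d=0\quad\text{in }K.
\end{equation}
Once this is known, $\kappa\tilde p=\kappa p>0$ in $K$, so $\tilde\zeta=\xi$
a.e.\ in $K$. Then (S1) and \eqref{eq:d} give $0=\Delta d=(\xi-\zeta)p$ a.e.\ in
$K$. This is a contradiction, since neither factor vanishes in $K$.

(II) The right-hand side of \eqref{eq:d} is bounded, so $d\in C^1(\bar D)$ by
(S3). Lemma \ref{lem:basic}(ii) and (S1) show that $d$ and $\nabla d$ vanish
a.e.\ in $\cI$. Hence the open set $\{x\in D:|d(x)|+|\nabla d(x)|>0\}$ meets
$\cI$ in a null set and is contained in $\cO$. In other words,
\begin{equation}\label{eq:cauchy}
d=0\quad\text{and}\quad\nabla d=0\qquad\text{everywhere in }D\setminus\cO.
\end{equation}
This proves \eqref{eq:claim} in case (i).

(III) Consider case (ii). Since $U$ is a component of $\cO$ and
$\overline\cO\subset D$, we have $\partial U\subset D\setminus\cO$. By
\eqref{eq:cauchy}, we can apply (S2) to $d$ and to each of its first derivatives.
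Consequently,
\[
v:=\chi_Ud\in H^2(D),\qquad\Delta v=\chi_U\Delta d.
\]
We show that
\begin{equation}\label{eq:lip}
|\tilde\zeta\tilde p-\zeta p|\le L|d|\quad\aein(V\cap U)\setminus K.
\end{equation}
Where $\kappa=0$, we have $\tilde\zeta=b_+=\zeta$. Where $\kappa\tilde p>0$, we
have $\tilde\zeta=\xi=\zeta$. In both situations \eqref{eq:lip} is clear. At
almost all remaining points, $\kappa\ne0$ and $\kappa\tilde p\le0\le\kappa p$.
There $p\tilde p\le0$, and so
\[
|\tilde\zeta\tilde p-\zeta p|\le L(|\tilde p|+|p|)=L|d|.
\]
From \eqref{eq:d} and \eqref{eq:lip} we infer that
$|\Delta v|\le(L+1/\eps)|v|$ a.e.\ in $V\setminus K$. Moreover, $v$ vanishes on
$V\setminus U$, which is a subset of $V\setminus K$ of positive measure. Lemma
\ref{lem:ucp} yields $v=0$ in $V$. As $K\subset V\cap U$, \eqref{eq:claim}
follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Multiplier pairs exist by Lemma \ref{lem:tool}. Let $(p,\zeta)$ be any of them.
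The set $\cO$ has at most countably many components. In view of Lemma
\ref{lem:basic}(i) and Proposition \ref{prop:key}(i), it therefore suffices to
prove $\kappa p\le0$ a.e.\ in each component $U$ that is not mixed.

(I) Suppose that $\kappa\ge0$ a.e.\ in $U$. We have to show that $\kappa p=0$
a.e.\ in $U\cap\{p>0\}$. Let $V$ be one of the at most countably many components
of $\{p>0\}$. The open set $V\cap E$ is nonempty by Lemma \ref{lem:basic}(iii),
and it is disjoint from $U$ by \eqref{eq:O}. Hence $\mu(V\setminus U)>0$. Since
$\kappa p\ge0$ a.e.\ in $V\cap U$, Proposition \ref{prop:key}(ii) gives
$\kappa p=0$ a.e.\ in $V\cap U$.

(II) Suppose that $\kappa\le0$ a.e.\ in $U$. We have to show that $\kappa p=0$
a.e.\ in $U\cap\{p<0\}$. By Proposition \ref{prop:key}(ii), it is enough to find
a connected open set $V\subset D$ with
\begin{equation}\label{eq:V}
\{p<0\}\subset V,\qquad\mu(V\setminus U)>0,\qquad p\le0\ \text{ in }V\cap U.
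\end{equation}
If $\mu(E\setminus U)>0$, we take $V:=E\cup\{p<0\}$. This set is connected,
because $E$ is connected and meets every component of $\{p<0\}$. The last
property in \eqref{eq:V} follows from \eqref{eq:O}.

If $\mu(E\setminus U)=0$, then $p\le0$ in $E$ by \eqref{eq:O} and continuity.
Lemma \ref{lem:basic}(iii) then shows that $p\le0$ in $D$. Since $\overline U$ is
a compact subset of $D$, the set $V:=D$ satisfies \eqref{eq:V}.
\end{proof}

\begin{theorem}[Strong stationarity]\label{thm:strong}
Every strongly stationary $\bar g\in\cF$ is B-stationary. Conversely, every
B-stationary $\bar g\in\cF$ with $\cM=\emptyset$ is strongly stationary, and all
its multiplier pairs satisfy \eqref{eq:sign}.

In particular, if $\beta$ has no convex kink or no concave kink, then the two
notions coincide, and every local minimizer of \eqref{P} is strongly stationary.
\end{theorem}
\begin{proof}
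The first assertion is proved as in \cite[Thm.\,3.19]{Betz}. If $\kappa p\le0$
a.e., then \eqref{eq:id}, \eqref{eq:defect} and \eqref{eq:grad} give
$j'(\bar g;g-\bar g)\ge(G_\zeta,g-\bar g)_\cW\ge0$ for all $g\in\cF$. The converse
is Theorem \ref{thm:main}. If one kind of kink is absent, then $\Dvex$ or
$\Dcave$ is empty, and so is $\cM$.
\end{proof}

\begin{remark}
Hypothesis (H3) makes $\cA\cap\Dcave$ a null set. If instead $\beta$ has no
convex kink, Theorem \ref{thm:main} describes what happens on this set at a local
minimizer: $p=0$ a.e.\ there. By Lemma \ref{lem:basic}(i), (S1) and
\eqref{eq:adj}, this forces $\gsh=0$ and $\bar y=y_d$ a.e.\ in $\cA\cap\Dcave$.
\end{remark}

\section{A condition on the given data that excludes mixed components}
\label{sec:data}
We now allow $\beta$ to have kinks of both kinds. It turns out that a mixed
component can occur only if $f$ takes certain explicit values on sets of positive
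measure. The equation $H_\eps'(v)z=\eps^2$ has no solution $v$ if $z<2\eps^3/3$.
For $z\ge2\eps^3/3$, its solutions are
\begin{equation}\label{eq:gamma}
\gamma_\pm(z):=\frac\eps2\Big(1\pm\sqrt{1-\frac{2\eps^3}{3z}}\Big),
\end{equation}
and we put
$f_\pm(z):=\beta(z)+\frac z\eps H_\eps(\gamma_\pm(z))-\eps\gamma_\pm(z)$. For
$z\in\R$, let
\[
F_z:=\{x\in E:f(x)=\beta(z)\}\cup
\{x\in D\setminus E:f(x)\in\{f_-(z),f_+(z)\}\},
\]
where the second set is omitted if $z<2\eps^3/3$.

\begin{corollary}\label{cor:data}
Suppose that $\mu(F_z)=0$ for all convex kinks $z$, or that $\mu(F_z)=0$ for all
concave kinks $z$. Then every B-stationary point of \eqref{P} is strongly
stationary. For any $f\in L^2(D)$, the hypothesis holds with $f+\tau$ in place of
$f$ for all but countably many $\tau\in\R$.
\end{corollary}
\begin{proof}
There are at most countably many kinks. Indeed, each kink is a strict local
extremum of $t\mapsto\beta(t)-at$ for some $a\in\Q$, and a real function has at
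most countably many strict local extrema. By (S1) and the state equation,
\[
f=\beta(z)+\tfrac z\eps H_\eps(\bar g)-\eps\bar g\quad\aein\{\bar y=z\}.
\]
We have $\bar g=0$ in $\cA$ and $\bar g\in\{\gamma_\pm(z)\}$ in
$\cZ\cap\{\bar y=z\}$. Thus $\cO\cap\{\bar y=z\}\subset F_z$ up to a null set. It
follows that $\cO\cap\Dvex$ or $\cO\cap\Dcave$ is null, so $\cM=\emptyset$ and
Theorem \ref{thm:strong} applies. The last assertion holds because at most
countably many level sets of $f$ have positive measure.
\end{proof}

\begin{remark}
The criterion in \cite[Cor.\,4.2]{Betz} concerns (H2) only. It needs $N=2$,
$s>1$, small $\eps$, an upper bound on $f$, and a convergent family of
minimizers. Corollary \ref{cor:data} gives strong stationarity itself, and it
applies for all $N$, $s$, $\eps$ and $\beta$ as soon as the level sets of $f$ are
null.
\end{remark}

\section{Failure of strong stationarity for kinks of both kinds}\label{sec:sharp}
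Proposition \ref{prop:key} suggests how to build a counterexample: a region where
the state is at a concave kink should be enclosed by a shell where it is at a
convex kink. The next lemma shows that the state cannot move inside without
moving on the shell. In this section, $B_r$ denotes the open ball of radius $r$
around a point $x_0\in\R^N$.

\begin{lemma}\label{lem:shell}
Let $\Lambda,\rho>0$ with $\Lambda\rho^2\le1$, and let
$\Sigma:=B_\rho\setminus\bar B_{\rho/2}$. There is $C_0=C_0(N,\rho)>0$ such that
\[
\|u\|_{L^1(B_{\rho/2})}\le C_0\big(\|u\|_{L^1(\Sigma)}+\|k\|_{L^1(B_\rho)}\big)
\]
whenever $u\in H^2(B_\rho)$, $k\in L^1(B_\rho)$ and $-\Delta u\le\Lambda|u|+k$
a.e.\ in $B_\rho$.
\end{lemma}
\begin{proof}
Let $v\in H_0^1(B_\rho)$ solve $-\Delta v=\operatorname{sign}u$. By comparison,
$|v|\le(\rho^2-|x-x_0|^2)/(2N)$. Hence $\psi:=v+\rho^2/(2N)$ satisfies
$0\le\psi\le\rho^2/2$, and $\|\psi\|_{C^1(\bar B_\rho)}\le C(N,\rho)$ by (S3). Fix
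$\phi\in C_c^\infty(B_\rho)$ with $0\le\phi\le1$ and $\phi=1$ in $B_{\rho/2}$.
Integrating by parts twice, we obtain
\begin{align*}
\int_{B_\rho}\phi|u|\,dx-\int_\Sigma u\,(2\nabla\phi\cdot\nabla\psi
 +\psi\Delta\phi)\,dx
&=\int_{B_\rho}\phi\psi\,(-\Delta u)\,dx\\
&\le\frac12\int_{B_\rho}\phi|u|\,dx+\frac{\rho^2}2\|k\|_{L^1(B_\rho)}.
\end{align*}
It remains to absorb the first term on the right-hand side.
\end{proof}

In both examples we prescribe $\bar g$ and $\bar y$, use the notation
\eqref{eq:abbr}, and set
\begin{equation}\label{eq:R}
\zeta:=\tfrac12(b_-+b_+),\qquad R(u):=\beta(\bar y+u)-\beta(\bar y)-\zeta u.
\end{equation}

\begin{theorem}[Classification of the non-linearities]\label{thm:class}
Let $D,E,\eps,\alpha,s$ and $\beta$ be given, subject to Assumption \ref{assu}.
The following statements are equivalent.
\begin{itemize}
\item[(a)] The function $\beta$ has no convex kink or no concave kink.
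\item[(b)] For all $(f,y_d,\gsh)\in L^2(D)\times L^2(E)\times\cF$, every
B-stationary point of \eqref{P} is strongly stationary.
\item[(c)] For all such data, every global minimizer of \eqref{P} is strongly
stationary.
\end{itemize}
If \textup{(a)} fails, the data can be chosen so that \eqref{P} has a unique
global minimizer, which satisfies \textup{(H2)} and is not strongly stationary.
\end{theorem}
\begin{proof}
Theorem \ref{thm:strong} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is
clear. So it suffices to prove the last assertion. Let $z_1$ be a convex kink and
$z_2$ a concave kink.

(I) \emph{The data.} Let $M:=\max\{|z_1|,|z_2|\}$, and let $\Lambda>0$ be a
Lipschitz constant of $\beta$ on $[-M-1,M+1]$. Choose $x_0$ and $\rho$ with
$\bar B_{2\rho}\subset E$ and $\Lambda\rho^2\le1$. Let $\Sigma$ and $C_0$ be as in
Lemma \ref{lem:shell}, and put $\Sigma':=B_{2\rho}\setminus\bar B_{\rho/4}$. Take
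$\bar y\in C_c^\infty(E)$ with
\[
|\bar y|\le M,\qquad\bar y=z_1\ \text{ in }\Sigma',\qquad
\bar y=z_2\ \text{ in }B_{\rho/8},
\]
and set
\[
\bar g:=\gsh:=\eps\chi_{D\setminus E}\in\cF,\qquad
f:=-\Delta\bar y+\beta(\bar y)-\eps\bar g.
\]
Since $H_\eps(\bar g)\bar y=0$, we have $S(\bar g)=\bar y$. Moreover, $\cA=E$ and
$w\equiv\eps$, so (H2) holds.

Let $\sigma:=(\beta'_+(z_1)-\beta'_-(z_1))/4>0$. In $\Sigma'$ we have
$\beta'(\bar y;u)-\zeta u=2\sigma|u|$. Also, $\zeta$ and the difference quotients
of $\beta$ on $[-M-1,M+1]$ lie in $[0,\Lambda]$. Hence there is $\delta\in(0,1]$
such that
\begin{equation}\label{eq:R1}
R(u)\ge\sigma|u|\ \text{ in }\Sigma',\qquad R(u)\ge-\Lambda|u|\ \text{ in }D,
\qquad\text{if }\|u\|_{C(\bar D)}\le\delta.
\end{equation}
Choose $\varphi_1\in C_c^\infty(\Sigma')$ and
$\varphi_2\in C_c^\infty(B_{\rho/8})$ with values in $[0,1]$, such that
$\varphi_1=1$ in $\Sigma$ and $\varphi_2\not\equiv0$. For $t>0$, define
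\[
\varphi:=\varphi_1+\frac{\sigma}{\Lambda C_0}\varphi_2,\qquad
y_d:=\bar y+\frac t2(-\Delta\varphi+\zeta\varphi).
\]
Then $q=-t(-\Delta\varphi+\zeta\varphi)$.

(II) \emph{Optimality.} Let $g\in\cF$ satisfy $j(g)\le j(\bar g)$, and put
$u:=S(g)-\bar y$. We have
\begin{equation}\label{eq:vol}
\int_D(1-H_\eps(g))\,dx\ge\mu(E)=\int_D(1-H_\eps(\bar g))\,dx.
\end{equation}
Therefore $\frac12\|g-\bar g\|_\cW^2\le\|\bar y-y_d\|_{L^2(E)}^2=Ct^2$. By Lemma
\ref{lem:S}, we can fix $t$ so small, independently of $g$, that
$\|u\|_{C(\bar D)}\le\delta$. Subtracting the state equations gives
\[
-\Delta u+\beta(\bar y+u)-\beta(\bar y)=\eps g\le0\quad\aein E.
\]
So Lemma \ref{lem:shell} applies with $k=0$. With \eqref{eq:R1}, we get
\[
(q,u)=t\,(\varphi,R(u)-\eps g)\ge
t\Big(\sigma\|u\|_{L^1(\Sigma)}-\frac\sigma{C_0}\|u\|_{L^1(B_{\rho/2})}\Big)\ge0.
\]
Using \eqref{eq:vol} once more, we conclude that
\[
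0\ge j(g)-j(\bar g)\ge\|u\|_{L^2(E)}^2+(q,u)+\tfrac12\|g-\bar g\|_\cW^2
\ge\tfrac12\|g-\bar g\|_\cW^2.
\]
Hence $\bar g$ is the unique global minimizer.

(III) \emph{Failure of strong stationarity.} Assume that some multiplier pair
$(p,\tilde\zeta)$ satisfies \eqref{eq:sign}. Since
$B_{\rho/8}\subset\cA\cap\Dcave$, Lemma \ref{lem:basic}(i) gives $p=0$ in
$B_{\rho/8}$. Then $q=0$ a.e.\ in $B_{\rho/8}$ by \eqref{eq:adj}. This
contradicts
\[
(q,\varphi_2)=-\frac{t\sigma}{\Lambda C_0}
\int_D\big(|\nabla\varphi_2|^2+\zeta\varphi_2^2\big)\,dx<0.\qedhere
\]
\end{proof}

In this example the control constraint causes the failure. Our last result shows
that the non-linear term acting on the control can cause it too. Thus $\cZ$
cannot be omitted from Definition \ref{def:O}.

\begin{proposition}\label{prop:Z}
Let $D,E,\eps,s$ be given and let $\alpha=0$. There are a piecewise affine
$\beta$ with two kinks and data $f,y_d,\gsh$ such that \eqref{P} has a unique
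global minimizer, which satisfies $\cA=\emptyset$ and is not strongly stationary.
In particular, \textup{(H1)} and \textup{(H3)} hold.
\end{proposition}
\begin{proof}
(I) \emph{The data.} Let $\Lambda:=1+1/\eps$, and choose $x_0$ and $\rho$ with
$\bar B_\rho\subset D\setminus\bar E$ and $\Lambda\rho^2\le1$. Let $\Sigma$ and
$C_0$ be as in Lemma \ref{lem:shell}. For measurable $a$ with $0\le a\le\Lambda$,
let $\varphi_a\in Y$ solve $-\Delta\varphi_a+a\varphi_a=\chi_E$. By comparison,
$0\le\varphi_\Lambda\le\varphi_a\le\varphi_0$, and $\varphi_\Lambda>0$ in $D$ by
the strong maximum principle. Hence there are $m,M>0$, independent of $a$, with
\begin{equation}\label{eq:phi}
0\le\varphi_a\le M\ \text{ in }D,\qquad\varphi_a\ge m\ \text{ in }B_\rho.
\end{equation}
Put $z_1:=\eps^3$, $z_2:=2\eps^3$, $\theta:=\min\{1,m/(2MC_0)\}$ and
\[
\beta(z):=(z-z_1)^+-\theta(z-z_2)^+.
\]
This function is non-decreasing with Lipschitz constant $1$. Take
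$\bar y\in C_c^\infty(D)$ with
\[
\bar y\ge z_1\ \text{ in }B_\rho,\qquad
\bar y\le z_1\ \text{ in }D\setminus B_{\rho/2},\qquad
\bar y=z_2\ \text{ in }B_{\rho/4}.
\]
The function $\gamma_+(\bar y)$ from \eqref{eq:gamma} is smooth near
$\bar B_\rho$. So there is $\bar g\in C^\infty(\R^N)$ with $\bar g=-1$ in $E$ and
$\bar g=\gamma_+(\bar y)$ in $B_\rho$. Then $\bar g\in\cF$, $\cA=\emptyset$, and
$w=0$ in $B_\rho$. We define $f$ by the state equation, so that
$S(\bar g)=\bar y$.

Let $\varphi:=\varphi_{c+\zeta}$, and define $\omega\in\cW$ by
$(\omega,h)_\cW=(w\varphi,h)$ for all $h\in\cW$. Testing with functions that
vanish outside $E$ gives $\omega=\eps\varphi\ge0$ a.e.\ in $E$. For $t>0$, we set
\[
y_d:=\bar y+t/2,\qquad\gsh:=\bar g-t\omega\in\cF.
\]
Then $q=-t\chi_E$ and $j(\bar g)=Ct^2$.

(II) \emph{Optimality.} Let $g\in\cF$ satisfy $j(g)\le j(\bar g)$, and put
$h:=g-\bar g$ and $u:=S(g)-\bar y$. The constants below do not depend on $g$ or
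on $t\le1$. We have $\|h\|_\cW\le Ct$. By Lemma \ref{lem:S},
$\|u\|_{C(\bar D)}\le C\|h\|_{L^2(D)}\le\eps^3$ for small $t$. The function $u$
solves
\begin{equation}\label{eq:u2}
-\Delta u+(c+\zeta)u+R(u)=wh+k,
\end{equation}
where
\[
k:=-\tfrac1\eps\big[H_\eps(g)-H_\eps(\bar g)-H_\eps'(\bar g)h\big]\bar y
-\tfrac1\eps\big[H_\eps(g)-H_\eps(\bar g)\big]u.
\]
As $H_\eps$ and $H_\eps'$ are Lipschitz, $\|k\|_{L^1(D)}\le C\|h\|_{L^2(D)}^2$. In
$B_\rho$ we have $w=0$, and therefore $-\Delta u\le\Lambda|u|+k$.

The convex summand of $\beta$ contributes a nonnegative term to $R(u)$, which
equals $|u|/2$ in $\Sigma$. The other summand contributes at least $-\theta|u|$.
It contributes nothing outside $B_{\rho/2}$, where $\bar y\le z_1$ and
$\bar y+u\le z_2$. By \eqref{eq:phi} and Lemma \ref{lem:shell},
\[
(\varphi,R(u))\ge\frac m2\|u\|_{L^1(\Sigma)}-\theta M\|u\|_{L^1(B_{\rho/2})}
\ge-\frac m2\|k\|_{L^1(D)}.
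\]
Testing \eqref{eq:u2} with $\varphi$ gives $(q,u)=t(\varphi,R(u)-wh-k)$. Hence
\begin{align*}
0\ge j(g)-j(\bar g)
&=\|u\|_{L^2(E)}^2+(q,u)+t(\omega,h)_\cW+\tfrac12\|h\|_\cW^2\\
&\ge t\,(\varphi,R(u)-k)+\tfrac12\|h\|_\cW^2\ge(\tfrac12-Ct)\|h\|_\cW^2.
\end{align*}
For small $t$ this forces $h=0$, so $\bar g$ is the unique global minimizer.

(III) \emph{Failure of strong stationarity.} By \eqref{eq:adj} and
\eqref{eq:phi}, every multiplier pair $(p,\tilde\zeta)$ satisfies
$p=-t\varphi_{c+\tilde\zeta}\le-tm<0$ in $B_{\rho/4}\subset\Dcave$. So
\eqref{eq:sign} fails.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:ucp}}\label{sec:app}
We rely on the following special case of the strong unique continuation theorem
of Jerison and Kenig \cite{JK}. Let $\Omega\subset\R^3$ be open and connected,
and let $v\in H^2_{\mathrm{loc}}(\Omega)$ satisfy $|\Delta v|\le C|v|$ a.e. If
there is $x_0\in\Omega$ with $\int_{B(x_0,r)}v^2\,dx=O(r^n)$ as $r\to0$ for every
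$n\in\mathbb N$, then $v=0$ in $\Omega$. The same statement in $\R^2$ follows by
adding a dummy variable.

(I) We show that the open set $\Omega:=V\setminus K$ is connected. It is dense in
$V$, since it contains all rational points of $V$. Let $Q\subset V$ be an open
cube with sides parallel to the axes, and consider the nonempty slices
$Q\cap\{x_i=a\}$ with $1\le i\le N$ and $a\in\Q$. They are convex and disjoint
from $K$. As $N\ge2$, any two of them either intersect or both intersect a third
one. Their union is thus connected and dense in $Q\setminus K$, so
$Q\setminus K$ is connected.

Suppose that $\Omega$ is the disjoint union of two nonempty open sets $\Omega_1$
and $\Omega_2$. Their relative closures cover the connected set $V$, so they have
a common point $x\in V$. For a cube $Q\subset V$ around $x$, the connected set
$Q\setminus K$ then meets both $\Omega_1$ and $\Omega_2$. This is impossible.

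(II) The next step is the argument of de Figueiredo and Gossez \cite{dFG}. Let
$x_0\in\Omega$ be a density point of $\{v=0\}$. Put $B_r:=B(x_0,r)$,
\[
I(r):=\int_{B_r}v^2\,dx,\qquad\vartheta(r):=r^{-N}\mu(B_r\cap\{v\ne0\}),
\]
so that $\vartheta(r)\to0$ as $r\to0$. For small $r$, the inequality
$|\Delta v|\le C|v|$ in $B_{2r}$ yields Caccioppoli's estimate
$r^2\int_{B_r}|\nabla v|^2\,dx\le C\,I(2r)$. By H\"older's inequality and the
rescaled embedding of $H^1$ into $L^4$,
\begin{align*}
I(r)&\le\big(r^N\vartheta(r)\big)^{1/2}\|v\|_{L^4(B_r)}^2\\
&\le C\vartheta(r)^{1/2}\int_{B_r}\big(v^2+r^2|\nabla v|^2\big)\,dx
\le C\vartheta(r)^{1/2}I(2r).
\end{align*}
Given $n\in\mathbb N$, we thus have $I(r)\le2^{-n}I(2r)$ for all small $r$.
Iteration gives $I(r)=O(r^n)$. Strong unique continuation now shows that $v=0$ in
$\Omega$. Since $v$ is continuous and $\Omega$ is dense in $V$, we conclude that
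$v=0$ in $V$.\qed

\begin{thebibliography}{99}
\bibitem{BetzMCRF} L.~Betz, \emph{Strong stationarity for a highly nonsmooth
optimization problem with control constraints}, Math. Control Relat. Fields, 13
(2023).
\bibitem{BetzApprox} L.~Betz, \emph{Approximation of shape optimization problems
with non-smooth PDE constraints}, arXiv:2406.15146, 2024.
\bibitem{Betz} L.~Betz, \emph{Optimal control of a non-smooth elliptic PDE with
non-linear term acting on the control}, arXiv:2407.06726, 2024.
\bibitem{Brezis} H.~Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial
Differential Equations}, Springer, New York, 2011.
\bibitem{CCMW} C.~Christof, C.~Clason, C.~Meyer, and S.~Walther, \emph{Optimal
control of a non-smooth semilinear elliptic equation}, Math. Control Relat.
Fields, 8 (2018), pp.~247--276.
\bibitem{CDJ} C.~Clason, A.~Dom\'inguez Corella, and J.~Jauhiainen,
\emph{Observability as a constraint qualification for a nonsmooth bilevel
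PDE-constrained problem}, arXiv:2610.21377, 2026.
\bibitem{dFG} D.~G. de Figueiredo and J.-P. Gossez, \emph{Strict monotonicity of
eigenvalues and unique continuation}, Comm. Partial Differential Equations, 17
(1992), pp.~339--346.
\bibitem{Fan} K.~Fan, \emph{Fixed-point and minimax theorems in locally convex
topological linear spaces}, Proc. Natl. Acad. Sci. USA, 38 (1952), pp.~121--126.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential
Equations of Second Order}, 2nd ed., Springer, Berlin, 1983.
\bibitem{Glicksberg} I.~L. Glicksberg, \emph{A further generalization of the
Kakutani fixed point theorem, with application to Nash equilibrium points}, Proc.
Amer. Math. Soc., 3 (1952), pp.~170--174.
\bibitem{Harder} F.~Harder, \emph{New stationarity conditions between strong and
M-stationarity for mathematical programs with complementarity constraints},
arXiv:2109.01623, 2021.
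\bibitem{HW} F.~Harder and G.~Wachsmuth, \emph{M-stationarity for a class of MPCCs
in Lebesgue spaces}, arXiv:2110.11693, 2021.
\bibitem{JK} D.~Jerison and C.~E. Kenig, \emph{Unique continuation and absence of
positive eigenvalues for Schr\"odinger operators}, Ann. of Math., 121 (1985),
pp.~463--494.
\bibitem{MS} C.~Meyer and L.~M. Susu, \emph{Optimal control of nonsmooth,
semilinear parabolic equations}, SIAM J. Control Optim., 55 (2017),
pp.~2206--2234.
\bibitem{MP} F.~Mignot and J.-P. Puel, \emph{Optimal control in some variational
inequalities}, SIAM J. Control Optim., 22 (1984), pp.~466--476.
\bibitem{NS} V.~H. Nhu and N.~H. Son, \emph{Optimality conditions in terms of
Bouligand generalized differentials for a nonsmooth semilinear elliptic optimal
control problem with distributed and boundary control pointwise constraints},
arXiv:2311.15669, 2023.
\bibitem{SS} H.~Scheel and S.~Scholtes, \emph{Mathematical programs with
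complementarity constraints: stationarity, optimality, and sensitivity}, Math.
Oper. Res., 25 (2000), pp.~1--22.
\bibitem{W} G.~Wachsmuth, \emph{Strong stationarity for optimal control of the
obstacle problem with control constraints}, SIAM J. Optim., 24 (2014),
pp.~1914--1932.
\end{thebibliography}

\end{document}
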